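# Infinite networks: Duality when the totals are infinite

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study minimal cost flows in standard Borel networks with σ-finite capacities, supplies and demands, nonnegative costs, and a finite penalty per unit of unmet demand. Costs and profits may all be infinite, but the duality gap is an integral of nonnegative terms and remains meaningful. We show that it can be made arbitrarily small, although in general not zero. If the costs between inner sites are bounded away from zero, or if costs and penalty are integers, then a single price system suffices and every unit can be sent along a finite route. For zero costs this is an approximate Erdős–Menger theorem for measurable networks.

**Keywords:** Minimal cost flows, infinite networks, complementary slackness, Erdős–Menger theorem.

## 1 The main result

In a finite network a flow has minimal cost precisely when there are prices under which every pipe is run most profitably: full if the price difference exceeds the cost, and empty if it falls short. Fuchssteiner and Morisse [10] extended this duality to measurable sets of consumers. Their formula is

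$$\min_\nu\Gamma(\gamma,\nu)=\sup_f\,\{C(f)-\rho(f,\gamma)\},\tag{1.1}$$

where $\Gamma$ is transportation cost, $C$ is consumption cost, $\rho$ is optimal transportation profit, and $f$ ranges over local price systems.

Their motivation is dynamics, where every instant has its own copy of the network. Over unbounded time or space, however, total consumption is usually infinite and (1.1) says nothing. Yet the gap between its two sides is the total profit forgone, and this makes sense in any network. We ask whether the gap can still be made small in absolute terms, rather than per unit of time or volume. It is not even evident that it can be made finite.

A *network* consists of standard Borel spaces $\Omega$ (sites) and $E$ (pipes), Borel maps giving the tail $e^-$ and head $e^+$ of each pipe, a σ-finite measure $\tau$ on $E$ (capacity), a Borel cost $\gamma:E\to[0,\infty)$, and a number $M\in[0,\infty)$. There are two terminals $s,t\in\Omega$, and no pipe enters $s$ or leaves $t$. The other sites, and the pipes between them, are *inner*. Production is modelled by free pipes from $s$ and consumption by free pipes into $t$. The number $M$ is the penalty per unit of unmet demand.

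A *flow* is a measure $0\le\lambda\le\tau$ whose images under head and tail agree on the inner sites. These images may take the value $\infty$. A *price system* is a Borel function $f:\Omega\to[0,M]$ with $f(s)=0$ and $f(t)=M$. We define the *margin* of a pipe and the *regret* of a flow by

$$\pi_f(e)=f(e^+)-f(e^-)-\gamma(e),\qquad R(\lambda,f)=\int\pi_f^+\,d(\tau-\lambda)+\int\pi_f^-\,d\lambda .\tag{1.2}$$

If all totals are finite, then $R=\Gamma+M\cdot(\text{unmet demand})-(C-\rho)$.

**Small regret theorem:** *For every network and every $\varepsilon>0$ there are a flow $\lambda$ and a price system $f$ with $R(\lambda,f)<\varepsilon$.*

A flow may draw the commodity from infinity along an endless chain of pipes. It then violates the requirement of [10] that balance hold for every set of sites. To exclude this, call a finite sequence of consecutive pipes a *walk*, and a walk from $s$ to $t$ a *route*. The *load* $\hat X$ of a measure $X$ on walks counts the passages through each set of pipes. A *routing* is a measure $X$ on routes with $\hat X\le\tau$. Its load is balanced on every Borel set of inner sites. We write $R(X,f)$ for $R(\hat X,f)$.

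**Finite route theorem:** *Assume that*

i) *the costs of the inner pipes are bounded below by some $c>0$, or*

ii) *$M$ and all costs are integers (zero is allowed).*

*Then there is a price system $f$, integer valued in case* ii)*, such that for every $\varepsilon>0$ some routing $X$ has $R(X,f)<\varepsilon$.*

Such a routing has almost minimal cost: by (2.3) below, no exchange of a finite mass of routes saves more than $\varepsilon$ in costs and penalties. We do not know whether the theorem holds without i) or ii).

The duality theorems for measurable networks in [10] and in Lovász [11] concern finite totals. Infinite totals have been treated in the discrete setting. The Erdős–Menger theorem of Aharoni and Berger [1, 2] covers unit capacities without costs. Matchings with finitely many rational weights are covered in [4]. The closest result is that of Aharoni, Berger, Georgakopoulos, Perlstein and Sprüssel [3]: a countable network with $\gamma=0$ has a flow of regret zero. They also show that a routing of regret zero need not exist. Case ii) shows that this failure is arbitrarily small in total, which appears to be new even for countable networks without costs.

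For measurable networks, regret zero can be unattainable even by flows. We adapt an example familiar from optimal transport (see [5]). Let production and consumption be Lebesgue measure on two copies of $[0,1]$. Join $x$ to $y>x$ with capacity $(y-x)^{-2}dx\,dy$ and cost $0$, and let $M=1$. The flow $\lambda_\delta$ with density $1/\delta$ on $\{0<y-x<\delta\}$ delivers $1-\delta/2$. No flow delivers $1$, since $x$ and $y$ would then have the same mean. Hence every flow has positive regret under every price system.

The example also explains the penalty $M$. Add pipes from $x$ to $y=x$ with Lebesgue capacity and cost $1$, and insist that all demand be met. The minimal cost is then $1$, whereas testing with $\lambda_\delta$ gives $\rho(f,\gamma)\ge C(f)$ for every integrable $f$. Thus (1.1) itself can fail when $\tau$ is only σ-finite.

## 2 Principal tools

Fix a partition of $E$ into sets $E_1,E_2,\dots$ of finite capacity. Fix also a probability $m$ on $\Omega$, with atoms at $s$ and $t$, for which both images of $\tau$ are absolutely continuous. Modulo $m$-null sets, the price systems form a complete lattice and a weakly compact convex subset of $L^2(m)$. The integrals in (1.2) are convex in $f$. By Fatou's lemma they are lower semicontinuous, hence also weakly so.

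We use two classical theorems.

**Fixed point theorem** (see [13]): *A monotone self-map of a complete lattice has a fixed point.*

**Minimax theorem** (see [7]): *Let $K$ be compact, Hausdorff and convex, and let $U$ be convex. If $\varphi:K\times U\to\mathbb R$ is convex and lower semicontinuous in the first variable and affine in the second, then $\min_K\sup_U\varphi=\sup_U\min_K\varphi$.*

We also need two operations on measures.

*Gluing.* Suppose two σ-finite measures on standard Borel spaces have the same image in a third such space. Then they are the marginals of a measure on pairs with the same image point. For finite measures this follows by disintegration. In general, split both into finite pieces whose images have densities $a_i$ and $b_j$ with respect to a common finite measure. Since $\sum a_i=\sum b_j$, we can lay out both sequences as consecutive intervals and match piece $i$ with piece $j$ in the amount of their overlap. This is how walks will be concatenated.

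*Trimming.* If $\hat X\le\tau$ and $u\le\tau$ is finite, then removing a finite mass of walks makes the load at most $\tau-u$. Indeed, let $r$ be the density of $(\hat X+u-\tau)^+$ with respect to $\hat X$. From each walk remove the fraction given by the maximum of $r$ along it. The mass removed is at most $\int r\,d\hat X\le u(E)$.

The margins along a route add up to $M$ minus its cost. For a routing $Y$ of finite mass, let $P(Y)$ be the integral of this quantity. If $Y\le X$ and $P(Y)$ is finite, then

$$R(X-Y,f)=R(X,f)+P(Y)\quad\text{for all }f.\tag{2.3}$$

Finiteness of $P(Y)$ is automatic if $X$ has finite regret under some price system.

The first lemma is a form of the known duality for finite measures [10, 11].

**Lemma 1** *If $\tau$ is finite, then $\sup_YP(Y)=\min_f\int\pi_f^+d\tau$, where $Y$ ranges over routings.*

**Proof:** The inequality $\le$ is clear, and pipes with $\gamma>M$ may be ignored. By the minimax theorem, the right side is the supremum of $\min_f\int\pi_f\,d\lambda$ over all measures $0\le\lambda\le\tau$. This minimum equals $M(v-w)-\int\gamma\,d\lambda$. Here $v$ is the mass entering $t$, and $w$ is the total excess of outflow over inflow at inner sites.

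Balance $\lambda$ by adding pipes from $s$, of total mass $w$, and pipes into $t$. Start walks with the flow leaving $s$ and continue them by gluing. Their load is bounded by a finite flow, so almost all of them reach $t$, and they fill the pipes into $t$. Those which use no added pipe have mass at least $v-w$ and cost at most $\int\gamma\,d\lambda$. ■

The next lemma reduces the finite route theorem to finding a routing of finite regret.

**Lemma 2** *Let the routing $X$ have finite regret under some price system. Then $R(X,\cdot)$ has a minimizer $f$, which can be taken integer valued if $M$ and $\gamma$ are. For every $\varepsilon>0$ there is a routing $X'$ such that $R(X',f)<\varepsilon$ and $R(X',\cdot)$ differs from $R(X,\cdot)$ by a finite constant.*

**Proof:** Choose $Y_n\uparrow X$ with finite loads, and put
$$\tau_n=\hat Y_n+(\tau-\hat X)|_{E_1\cup\dots\cup E_n}.$$
The regret of $Y_n$ under the capacity $\tau_n$ is $R_n(g)=\int\pi_g^+d\tau_n-P(Y_n)$, and it increases to $R(X,g)$. By compactness a minimizer $f$ exists and $\min R_n\uparrow R(X,f)$.

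For large $n$, Lemma 1 therefore gives a routing $Y'$ with load at most $\tau_n$ and $P(Y')-P(Y_n)>R(X,f)-\varepsilon$. Put $X'=X-Y_n+Y'$ and use (2.3).

For integer data the regret of a pipe is linear in its margin between consecutive integers. Hence $R(X,f)=\int_0^1R(X,\lfloor f+\theta\rfloor)\,d\theta$, and almost every $\lfloor f+\theta\rfloor$ is a minimizer. ■

## 3 Determination of a flow with small regret

We may assume $M>0$. Pipes leading directly from $s$ to $t$ can be run optimally on their own, and are omitted in this section. Disintegrate $\tau=\int\tau_\omega^\pm\,dm(\omega)$, where $\tau^\pm_\omega$ is carried by $\{e^\pm=\omega\}$ and is finite on each $E_i$.

We first obtain Bertsekas' approximate complementary slackness [6], with a tolerance depending on the site. The difficulty is that the inflow at a site can jump to infinity as its price rises. We avoid such jumps by letting the site pass on a price change to one class $E_i$ at a time.

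**Lemma 3** *Let $\eta$ be a Borel function, positive at inner sites and zero at terminals. Put $\eta(e)=\eta(e^-)+\eta(e^+)$. Then there are a flow $\nu\tau$ and a price system $f$ such that $\nu(e)=1$ where $\pi_f(e)>\eta(e)$, and $\nu(e)=0$ where $\pi_f(e)<-\eta(e)$.*

**Proof:** Let $\alpha_i^+:[0,1]\to[0,1]$ rise linearly from $0$ to $1$ on $[1-2^{1-i},1-2^{-i}]$ and be constant on either side. Let $\alpha_i^-$ do the same on $[2^{-i},2^{1-i}]$.

Give each inner site the step $\ell(\omega)=M/\lceil 2M/\eta(\omega)\rceil$. For a price $x=(k+r)\ell(\omega)$, with $k$ an integer and $0\le r\le1$, define the quotes
$$q_i^\pm(\omega,x)=(k+\alpha_i^\pm(r))\,\ell(\omega).$$
They are continuous and nondecreasing in $x$, fix $0$ and $M$, and differ from $x$ by at most $\eta(\omega)/2$. Terminals quote their own price. For $e\in E_i$, let $\Phi(e,x,y)$ be
$$\frac{2}{\eta(e)}\Big(q_i^+(e^+,y)-q_i^-(e^-,x)-\gamma(e)\Big)$$
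truncated to $[0,1]$. For any $f$, the function $\nu(e)=\Phi(e,f(e^-),f(e^+))$ satisfies the two stated conditions. It remains to choose $f$ so that $\nu\tau$ is a flow.

The inflow and outflow of $\omega$ at price $x$, when the other ends of its pipes are priced by $f$, are
$$I_f(\omega,x)=\int\Phi(e,f(e^-),x)\,d\tau^+_\omega,\qquad O_f(\omega,x)=\int\Phi(e,x,f(e^+))\,d\tau^-_\omega .$$
As a function of $x$, $I_f$ is a sum over $i$ of finite, continuous, nondecreasing terms. It is left continuous by monotone convergence. It is right continuous because only one term varies on a sufficiently short interval to the right of any $x$. Thus $I_f$ is continuous with values in $[0,\infty]$. Symmetrically, $O_f$ is continuous and nonincreasing. Since $\gamma\ge0$, we have $I_f(\omega,0)=0=O_f(\omega,M)$.

Let $Tf(\omega)$ be the least $x$ with $I_f(\omega,x)\ge O_f(\omega,x)$. It is measurable in $\omega$, and by continuity equality holds there. Raising $f$ lowers $I_f$ and raises $O_f$, so $T$ is monotone. A fixed point of $T$ is the required price system. ■

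**Proof of the small regret theorem:** Put $u_i(\omega)=\tau_\omega^+(E_i)+\tau_\omega^-(E_i)$ and $\eta_i=\varepsilon2^{-i}/(1+u_i)$. Replace every inner site by intakes and outlets numbered $1,2,\dots$. A pipe of $E_i$ now runs from outlet $i$ of its tail to intake $i$ of its head. Within each site, join intake $i$ to every outlet $j$ by a free pipe with capacity $(u_i+1)m$.

Apply Lemma 3 with tolerance $\eta_i$ at intake $i$ and outlet $i$. We obtain prices $p_i$ at intakes and $p'_j$ at outlets, a flow $\nu\tau$ on the old pipes, and flows $w_{ij}m$ on the new ones. Summing the balances shows that $\nu\tau$ is a flow of the original network.

No new pipe is full, so $p'_j-p_i\le\eta_i+\eta_j$. Hence $f=\max(0,\sup_j(p'_j-\eta_j))$ satisfies

$$p'_j-\eta_j\le f\le p_i+\eta_i\quad\text{for all }i,j.\tag{3.4}$$

Where $w_{ij}>0$ we also have $p_i-p'_j\le\eta_i+\eta_j$. Together with (3.4) this gives

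$$(p_i-f)^++(f-p'_j)^+\le3(\eta_i+\eta_j).\tag{3.5}$$

At terminals put $p_i=p'_i=f$ and $\eta_i=0$. Let $e\in E_i$, with tolerance $\eta(e)=\eta_i(e^-)+\eta_i(e^+)$. If $\nu(e)<1$, then $\pi_f(e)\le2\eta(e)$ by (3.4). If $\nu(e)>0$, then
$$-\pi_f(e)\le\eta(e)+(p_i-f)^+(e^+)+(f-p'_i)^+(e^-).$$
Integrating, and using (3.5) and the balances at intakes and outlets, we obtain
$$R(\nu\tau,f)\le2\int\eta(e)\,d\tau+3\int\sum_{i,j}w_{ij}(\eta_i+\eta_j)\,dm\le5\int\sum_iu_i\eta_i\,dm\le5\varepsilon .$$
Since $\varepsilon$ is arbitrary, the theorem follows. ■

**Proof of the finite route theorem, case i):** Take $\lambda$ and $f$ with finite regret. The inner pipes along which $f$ rises by less than $c/2$ have margin below $-c/2$, so they carry finite total flow. Replace each of them by a pipe from its tail to $t$ and a pipe from $s$ to its head, carrying the same flow.

Now glue incoming to outgoing pipes at every inner site. The price rises by at least $c/2$ along each remaining inner pipe, so the resulting chains have bounded length. The flow is therefore the load of a routing.

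Discard the routes that use a replacement pipe. They have finite mass, and the positive margins of the original pipes on any one of them add up to at most $M$. What remains is a routing of finite regret, and Lemma 2 applies. ■

## 4 Determination of routes for integer costs

Up to and including Lemma 7, let $\gamma=0$ and $M=1$. We use approximate versions of the waves and hindrances of [1, 2, 3].

A *cut* is a Borel set $S$ containing $s$ but not $t$. We identify it with the price system which is $0$ on $S$ and $1$ elsewhere. Let $\partial S$ be the set of pipes leaving $S$, and let $A=\partial\{s\}$.

An *$S$-wave* is a measure $X$, with $\hat X\le\tau$, on walks which start at $s$ and stop on first leaving $S$. Its *defect* and *surplus* are
$$\operatorname{def}X=(\tau-\hat X)(\partial S),\qquad\operatorname{sur}X=(\tau-\hat X)(A).$$
A cut is *tight* if it has waves of arbitrarily small defect. The network is *unhindered* if $\operatorname{sur}X\le\operatorname{def}X$ for every wave. For an $S$-wave $X$ of finite defect we have:

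a) If the network is unhindered, there are $S$-waves of defect less than $\operatorname{def}X-\operatorname{sur}X+\varepsilon$, for every $\varepsilon>0$.

b) If $\operatorname{def}X<\operatorname{sur}X$, there is a tight cut $T$ with $m(T\setminus\{s\})>0$.

**Proof:** Delete the pipes starting outside $S$ and identify $\Omega\setminus S$ with $t$. Then $X$ is a routing, with $R(X,S)=\operatorname{def}X$ and $R(X,\{s\})=\operatorname{sur}X$. A route leaves a cut $T\subseteq S$ once more often than it enters it. So $R(X,T)$ is the defect of the $T$-wave obtained by stopping $X$ at its first exit from $T$. This wave has the same surplus as $X$.

Take a minimizing cut $T$ and routings $X'$ from Lemma 2. Stopping the $X'$ shows that $T$ is tight, and
$$\operatorname{def}X'<\operatorname{def}X-R(X,T)+\varepsilon.$$
In case a) we have $R(X,T)\ge\operatorname{sur}X$. In case b) we have $R(X,T)\le R(X,S)<R(X,\{s\})$, so $T\setminus\{s\}$ is not null. ■

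**Lemma 4** *Let $\kappa\le\tau$. For $k=1,2,\dots$ let $Y_k$ be a $T_k$-wave with $\hat Y_k\le\kappa$ on $\partial T_1\cup\dots\cup\partial T_k$. Then $U=\bigcup T_k$ has a wave $X$ with $\hat X\le\kappa$ on $\partial U$ and*
$$(\kappa-\hat X)(\partial U)\le\sum_k(\kappa-\hat Y_k)(\partial T_k).$$

**Proof:** Put $U_k=T_1\cup\dots\cup T_k$ and $X_1=Y_1$. Given the $U_{k-1}$-wave $X_{k-1}$, let $x\le1$ be the density of its load with respect to $\kappa$ on $\partial U_{k-1}$. Keep those of its walks which end in $\partial U_k$.

From each walk of $Y_k$ ending in $\partial U_k\setminus\partial U_{k-1}$, take the final segment beginning with its last pipe $e$ in $\partial U_{k-1}$, and weight it by $x(e)$. These pipes $e$ lie outside $\partial U_k$, and their weighted distribution is at most $x\kappa=\hat X_{k-1}$. We can therefore glue the segments to walks of $X_{k-1}$ which were not kept. After $e$, the segments use only pipes starting outside $U_{k-1}$, so capacities are respected.

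This defines a $U_k$-wave $X_k$. The weighting loses mass at most $(\kappa-\hat X_{k-1})(\partial U_{k-1}\setminus\partial U_k)$. Hence
$$(\kappa-\hat X_k)(\partial U_k)\le(\kappa-\hat X_{k-1})(\partial U_{k-1})+(\kappa-\hat Y_k)(\partial T_k).$$

A walk ending in $\partial U$ is kept at all later steps, and $\partial U\cap\partial U_k\uparrow\partial U$. Let $X$ be the increasing limit of the parts of $X_k$ ending in $\partial U$. ■

The next lemma is the central step. Its reserves are a quantitative substitute for the successive deletion of vertices in Aharoni's proof [1].

**Lemma 5** *Let the network be unhindered, let $F\subseteq A$ have finite capacity, and let $\varepsilon>0$. There is a routing $Z$ starting in $F$, of mass at least $\tau(F)-\varepsilon$, such that the network stays unhindered when $F$ is deleted and $\hat Z$ is subtracted from the other capacities.*

**Proof:** Put $\tau_F=\tau|_F$ and $\tau'=\tau-\tau_F$. Primes will refer to the capacity $\tau'$. Passing from $\tau'$ to $\tau$ adds $\tau(F)$ to the surplus of a wave and at most $\tau(F)$ to its defect. Thus $\tau'$ is unhindered.

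Call a measure $u\le\tau$ on $E\setminus A$ a *reserve* if
$$u(\partial S)+\operatorname{sur}'X\le\operatorname{def}'X$$
for every cut $S$ and every $S$-wave $X$ of $\tau'$. The reserves form a convex set containing $0$, closed under decreasing a measure and under increasing limits. If $u$ is a finite reserve, then $\tau'-u$ is unhindered. By exhaustion, a reserve carried by the pipes with tail in a cut $C$ extends to one which is maximal among such reserves.

*Step 1: Such a maximal reserve satisfies*

$$(u+\tau_F)(\partial C)\ge\tau(F).\tag{4.6}$$

Put $\kappa=\tau'-u$. Choose a finite measure $v\le\kappa$ equivalent to the restriction of $\kappa$ to $\partial C\setminus A$, and fix $0<\delta<1$. If $v(B)>0$, then $u+\delta v|_B$ is not a reserve. So some $T$-wave $X$ of $\tau'$ satisfies
$$0\le\operatorname{def}'X-\operatorname{sur}'X-u(\partial T)<\delta\,v(B\cap\partial T),$$
with all terms finite. By exhaustion there are countably many $T_k$-waves $X_k$ and disjoint sets $B_k\subseteq\partial T_k$, covering $v$-almost all pipes, such that
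$$\operatorname{def}'X_k-\operatorname{sur}'X_k-u(\partial T_k)<\delta\,v(B_k).$$

The restriction $u_k$ of $u$ to $\partial T_1\cup\dots\cup\partial T_k$ is a finite reserve. Trim $X_k$ to fit the capacity $\tau'-u_k$. Removing walks raises defect and surplus equally, so under this capacity their difference is less than $\delta v(B_k)$. By a), the capacity $\tau'-u_k$ admits a $T_k$-wave $Y_k$ of defect less than $\delta v(B_k)$.

Lemma 4 now gives a wave $X$ of $\tau'$ for $U=\bigcup T_k$, with $(\kappa-\hat X)(\partial U)\le\delta v(E)$. If $v=0$, take instead $U=\{s\}$ and the wave filling $A\setminus F$.

Put $S=C\cup U$. A pipe of $\partial S$ either lies in $\partial U$, or lies in $\partial C\setminus A$ and in no $\partial T_k$. The pipes of the second kind form a $\kappa$-null set. Moreover, $u+\tau_F$ is carried by pipes with tail in $C$, so $(u+\tau_F)(\partial S)\le(u+\tau_F)(\partial C)$.

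The walks of $X$ ending in $\partial S$ therefore form an $S$-wave of $\tau$ with defect at most $\delta v(E)+(u+\tau_F)(\partial C)$. Its surplus is at least $\tau(F)$. Since $\tau$ is unhindered and $\delta$ is arbitrary, (4.6) follows.

*Step 2: For every price system $f$,*

$$\sup\Big\{\int\pi_f^+\,d(u+\tau_F)\ \Big|\ u\text{ a finite reserve}\Big\}\ge\tau(F).\tag{4.7}$$

Put $C_\theta=\{f\le\theta\}$ for $0\le\theta<1$, and fix $\delta>0$. We construct increasing levels $\theta_\alpha$ and increasing reserves $u_\alpha$, carried by pipes with $f(e^-)\le\theta_\alpha$, by transfinite recursion. Start with $\theta_0=0$ and $u_0=0$.

If $\theta_\alpha<1$, extend $u_\alpha$ to a maximal reserve $u_{\alpha+1}$ for $C_{\theta_\alpha}$. As $\theta\downarrow\theta_\alpha$, the sets $\partial C_\theta\cap\partial C_{\theta_\alpha}$ increase to $\partial C_{\theta_\alpha}$. By (4.6) there is thus a level $\theta_{\alpha+1}\in(\theta_\alpha,1]$ with
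$$(u_{\alpha+1}+\tau_F)(\partial C_\theta)\ge\tau(F)-\delta\qquad(\theta_\alpha\le\theta<\theta_{\alpha+1}).$$
At limit ordinals take suprema. The levels reach $1$ at a countable ordinal, and the resulting reserve $u$ satisfies
$$\int\pi_f^+\,d(u+\tau_F)=\int_0^1(u+\tau_F)(\partial C_\theta)\,d\theta\ge\tau(F)-\delta .$$
Finite restrictions of $u$ give (4.7).

*Step 3.* By (4.7) and the minimax theorem, a single finite reserve $u$ satisfies
$$\min_f\int\pi_f^+\,d(u+\tau_F)>\tau(F)-\varepsilon.$$
Lemma 1 gives a routing $Z$ with $\hat Z\le u+\tau_F$ and mass at least $\tau(F)-\varepsilon$. Its load outside $F$ is a finite reserve, which proves the lemma. ■

We also need a measurable form of Pym's linkage theorem [12]. The fixed point approach to it is due to Fleiner [8].

**Lemma 6** *Let $Q$ and $Q'$ be measures on walks, each with load at most $\tau$. Suppose that in every walk precisely the first pipe lies in a set $B_0$, and precisely the last in a set $B_1$. Then there is a measure on such walks, using only pipes used by $Q$ or $Q'$, whose load is at most $\tau$, at least $\hat Q$ on $B_0$, and at least $\hat Q'$ on $B_1$.*

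**Proof:** Label each passage through a pipe by its position in the walk and the length of the walk. Write $\hat Q=\sum_aq_a\tau$ according to labels, and add a label for unused capacity. Do the same for $Q'$, with densities $q'_b$. Split the pipes into parallel ones with capacities $q_aq'_b\tau$, distributing passages proportionally. We may then assume that each of $Q,Q'$ either avoids a pipe or fills it with passages of a single label.

For $g:E\to[0,1]$, let $Ug(e)$ be the conditional mean of $g$ at the preceding pipe, over the $Q$-walks through $e$. Put $Ug=1$ on first pipes of $Q$ and $Ug=0$ on pipes not used by $Q$. Define $Vh$ in the same way from $Q'$, with following and last pipes. The map
$$(g,h)\mapsto\big(\min(Ug,1-Vh),\ \min(Vh,1-Ug)\big)$$
is monotone if the order of the second coordinate is reversed. At a fixed point,
$$Ug-g=Vh-h=(Ug+Vh-1)^+=:z.$$

Start walks on the first pipes of $Q$, with their full mass. A walk reaching $e$ is halted with probability $z/Ug$. Otherwise it is complete if $e\in B_1$, and if not it continues by the conditional law under $Q$ of the next pipe. The labels force it to end. By induction on the position, the mass reaching $e$ is $Ug\cdot\tau$, and the halted mass is $z\tau$.

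Do the same backwards with $Q'$. The halted mass is again $z\tau$, so the two families of halted walks can be glued along their halting pipes. Together with the complete walks they have load
$$(Ug+Vh-z)\tau=\min(1,Ug+Vh)\,\tau,$$
which satisfies all three bounds. ■

**Lemma 7** *For every routing $Y$ there are a cut $S$ and a routing $X$ with the following properties. No route of $X$ returns to $S$. Up to a finite measure, $X$ fills $\partial S$ and has at least the load of $Y$ on the pipes at $s$ and at $t$.*

**Proof:** The cut $\{s\}$ is tight, and by Lemma 4 countable unions of tight cuts are tight. Choose a tight cut $S$ with maximal $m(S)$. Delete the pipes ending in $S$ and identify $S$ with $s$.

The resulting network is unhindered. Otherwise b) would give it a tight cut $T$ with $m(T\setminus S)>0$. Gluing $S$-waves to $T$-waves along $\partial S$, as in Lemma 4, would then show that $S\cup T$ is tight.

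Partition $\partial S$ into sets $F_n$ of finite capacity. Apply Lemma 5 to them in turn, with summable errors, and add the routings obtained. Glue this sum to an $S$-wave of finite defect, matching the smaller of the two loads on $\partial S$. This gives a routing $X_0$ of the original network which never returns to $S$ and fills $\partial S$ up to a finite measure.

Lower the capacity on $\partial S$ to $\hat X_0$ and trim $Y$ accordingly. Apply Lemma 6 twice:

- to the initial segments of $Y$ and of $X_0$, in this order, up to their first pipe in $\partial S$;
- to the final segments of $X_0$ and of $Y$, in this order, from their last pipe in $\partial S$.

Both results fill $\partial S$, and they have no other pipes in common. The first retains the load of the trimmed $Y$ at $s$, and the second retains it at $t$. Glue them along $\partial S$. ■

**Proof of the finite route theorem, case ii):** We follow the primal-dual scheme of Ford and Fulkerson [9]. By induction on $M$ we construct a routing and an integer price system with finite regret. Lemma 2 then completes the proof. For $M=0$ take the zero routing.

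Let $X$ and $f$ be given for $M$. Since margins are integers, the routes using a pipe of negative margin have finite mass. Remove them; by (2.3) the regret stays finite. The set $H=\{\pi_f\ge1\}$ now has finite unused capacity. Delete this capacity, which changes any regret considered below by a finite amount. Thus $X$ fills $H$ and avoids negative margins.

Form a network without costs from the pipes of margin zero and from two *halves* of each $e\in H$. One half leads from $e^-$ to $t$, the other from $s$ to $e^+$, and both have the capacity of $e$. Cutting the routes of $X$ at $H$ gives a routing of this network which fills all halves. Lemma 7 gives a cut $S$ and a routing which never returns to $S$, and which fills $\partial S$ and all halves up to a finite measure.

Rejoin corresponding halves by gluing, as far as their loads agree. The price $f$ does not fall along pipes of margin zero, and it rises by at least $1$ along $H$. Hence every resulting chain consists of at most $M+1$ pieces, each of which meets $\partial S$ once. The chains with an unmatched half have finite mass, and therefore finite load on $H$ and on $\partial S$. Discard them.

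We obtain a routing $X_1$ of the original network. Up to a finite measure, it fills $H$ and the pipes of margin zero leaving $S$. It uses no pipe of negative margin and no pipe of margin zero entering $S$.

Now $f_1=f+1_{\Omega\setminus S}$ is an integer price system for $M+1$. A pipe with $\pi_{f_1}>0$ either lies in $H$, or had margin zero and leaves $S$. A pipe with $\pi_{f_1}<0$ either had negative margin, or had margin zero and enters $S$. Since $\pi_{f_1}\le M+1$, it follows that $R(X_1,f_1)<\infty$. ■
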